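\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}

\title{On learning the slope of an exact conformal prediction bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A hyperplane whose slope is fixed in advance, and whose intercept is the $j$-th smallest of $n$ residuals, lies above a new observation with probability $j/(n+1)$. The one-sided conformal prediction regions of Hong and Nasreddine have this form. We ask whether the slope can instead be fitted to the same $n$ observations without changing that probability. With $p$ predictors, we show that a rank regression slope has this property if and only if its weights vanish at the $2p-1$ ranks nearest to $j$. The full conformal region is then given by one fit, with no sample splitting, randomization or refitting. One such fit is a linear program that is asymptotically equivalent to quantile regression. Quantile regression itself has distribution-free coverage if and only if $p=1$ and its level is a multiple of $1/(n-1)$. Our construction attains every rank with $p+1\leq j\leq n-p$, and no symmetric, non-randomized method that stably recovers noiseless hyperplanes attains any other distribution-free coverage probability.
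\end{abstract}

\section{Introduction}

\subsection{Conformal prediction with a fixed slope}

Let $Z_i=(X_i,Y_i)\in\R^p\times\R$, $i=1,\ldots,n+1$, be exchangeable, where $p\geq 1$. We observe $Z^n=\{Z_1,\ldots,Z_n\}$ and $X_{n+1}$, and wish to predict $Y_{n+1}$. Full conformal prediction (Vovk et al.\ 2005) starts from a non-conformity measure $M(B,z)$, a function of a bag $B$ of $n$ observations and of one further observation $z$. Given a trial value $y$, put $z_{n+1}=(x_{n+1},y)$ and $S=\{z_1,\ldots,z_{n+1}\}$. Write $S_{-i}$ for $S$ with $z_i$ deleted, and let $\mu_i=M(S_{-i},z_i)$. The conformal prediction region is
\begin{equation}
\label{eq:region}
C_\alpha(x_{n+1},z^n)=\Big\{y:\ \#\{i\leq n+1:\mu_i\geq\mu_{n+1}\}>\lfloor (n+1)\alpha\rfloor\Big\}.
\end{equation}

Hong and Nasreddine (2025) point out that this region can be hard to determine exactly, costly to compute, and awkward in shape. They remove the three difficulties with a polynomial non-conformity measure. Their one-sided regions are half-lines that end at
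\begin{equation}
\label{eq:fixed}
b^\top X_{n+1}+r_{(j)}(b),
\end{equation}
where $r_{(1)}(b)\leq\cdots\leq r_{(n)}(b)$ are the ordered values of the residuals $r_i(b)=Y_i-b^\top X_i$, and the slope $b$ is determined by constants that the user supplies. The transformation method of Hong (2026) replaces $b^\top x$ by any function chosen in advance. The coverage of these bounds is given by a classical fact about order statistics (Wilks 1941).

\begin{thm}
\label{thm:wilks}
Fix $b\in\R^p$. If $Y_1-b^\top X_1,\ldots,Y_{n+1}-b^\top X_{n+1}$ are almost surely distinct, then $Y_{n+1}$ is at most (\ref{eq:fixed}) with probability $j/(n+1)$.
\end{thm}

The weakness of (\ref{eq:fixed}) is that $b$ has to be guessed. If we substitute a slope fitted to $Z^n$, the new residual is no longer exchangeable with the old ones. Theorem~\ref{thm:wilks} then fails in general, and Example~A below shows that it fails for least squares. This article identifies fitted slopes for which its conclusion survives unchanged.

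\subsection{Extant approaches to learning the slope}

Four lines of earlier work bear on this problem.

The first is sample splitting (Papadopoulos et al.\ 2002; Lei et al.\ 2018). One part of the data gives the slope and the other gives the order statistic. The bound is a hyperplane and its coverage is exact. However, each step uses only part of the sample, and the answer depends on the split.

The second is to refit with the trial point included. This can be done exactly for least squares and ridge regression (Vovk et al.\ 2005, 2019), for the lasso (Lei 2019), and for quantile regression (Gibbs et al.\ 2025a). The resulting bound is generally not linear in $x_{n+1}$, and it must be recomputed for each test point. The method of Gibbs et al.\ (2025a) also uses randomization to make its coverage exact.

The third is to fit once and then correct for overfitting. Car\`e et al.\ (2017) add margins to the in-sample costs of least squares and obtain a lower bound on coverage. Bai et al.\ (2021) compute the coverage bias of quantile regression in a high-dimensional linear model. Gibbs et al.\ (2025b) give deterministic corrections, two of which cost only an inner product per test point, and prove that their coverage is asymptotically exact. They also show that the signs of the dual variables of a quantile regression govern the signs of its leave-one-out errors (their Proposition~3.1). Our inequality (\ref{eq:key}) is a version of that idea for rank regression.

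The fourth, scenario optimization, is the closest to our work. Garatti and Campi (2009) find the exact coverage of the band around a minimax regression fit. Car\`e et al.\ (2015) extend exactness to the smaller in-sample costs of a minimax fit, and Ramponi and Campi (2018) treat fits that minimize the average of the largest costs. See L\"utzow et al.\ (2026) for a recent connection with conformal prediction. We borrow from this literature the device of stepping over as many ranks as a fit can tie. Its exactness results rest on the fact that a covered observation has no influence on the fit. That property fails for a one-sided bound such as a regression quantile, whose slope is determined by observations on both sides of it.

\subsection{Our contributions}

We use the rank regression estimators of Jaeckel (1972). By \emph{weights} we mean numbers $a_1\leq\cdots\leq a_n$ with sum zero. The dispersion of $r\in\R^n$ is
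\begin{equation}
\label{eq:disp}
D_a(r)=\sum_{m=1}^n a_m r_{(m)}=\sum_{m=1}^{n-1}(a_{m+1}+\cdots+a_n)\,(r_{(m+1)}-r_{(m)})\geq 0.
\end{equation}
Let $\Omega:\R^p\to\R$ be a convex penalty that either is identically zero or tends to infinity with $\|b\|$. For a bag $B$ of size $n$ with residual vector $r(b)$, put
\[
F_B(b)=D_a(r(b))+\Omega(b).
\]
This convex function attains its minimum, since it is either coercive or piecewise linear and nonnegative. Let $\hat b_B$ be the minimizer of least Euclidean norm. Substituting it into (\ref{eq:fixed}) gives
\begin{equation}
\label{eq:bound}
U_j(B,x)=\hat b_B^\top x+r_{(j)}(\hat b_B),\qquad j=1,\ldots,n.
\end{equation}
We also set $U_0=-\infty$ and $U_{n+1}=\infty$. When $a=0$, the slope is a fixed minimizer of $\Omega$, and we recover (\ref{eq:fixed}).

More generally, a \emph{bound} is a real-valued Borel function $U(B,x)$ of a bag of size $n$ and a point of $\R^p$. Thus a bound is non-randomized and symmetric in the observations. We call it \emph{distribution-free with coverage $\gamma$} if
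\[
\prob\{Y_{n+1}\leq U(Z^n,X_{n+1})\}=\gamma
\]
whenever $Z_1,\ldots,Z_{n+1}$ are independent with a common density on $\R^{p+1}$. We ask four questions.

\begin{enumerate}
\item[(I)] Can $U_j$ be distribution-free with coverage $j/(n+1)$ when $a\neq 0$?
\item[(II)] Can the weights with this property be characterized?
\item[(III)] Is ordinary quantile regression ever distribution-free?
\item[(IV)] Can some other way of learning the slope attain coverage probabilities that rank regression cannot?
\end{enumerate}

The answers turn on one condition. Call a rank $j\in\{1,\ldots,n\}$ \emph{clear} if
\begin{equation}
\label{eq:clear}
a_m=0\quad\text{for all $m\in\{1,\ldots,n\}$ with $|m-j|<p$},
\end{equation}
and regard $0$ and $n+1$ as clear. We show that (\ref{eq:clear}) is sufficient under every convex penalty and necessary when there is no penalty. The remaining weights are arbitrary, so all but $2p-1$ of the ranks may contribute to the fit. To our knowledge, this gives the first symmetric, non-randomized hyperplane bound that has exact finite-sample coverage and estimates a regression quantile with no first-order loss.

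Section~2 answers the four questions. Section~3 proposes specific weights, identifies the resulting intervals as full conformal regions, and proves the efficiency claim. Section~4 contains three examples, and Section~5 discusses limitations.

\section{Answers to Questions~(I)--(IV)}

When we speak of limits or null sets of bags, we list their elements and treat them as points of a Euclidean space. We begin with some standard facts.

\begin{lem}
\label{lem:basic}
The following hold for every sample size and all weights.
\begin{enumerate}
\item[(i)] $D_a(r)=\max_\pi\sum_i a_{\pi(i)}r_i$, where $\pi$ ranges over all permutations. If $u$ is a subgradient of $D_a$ at $r$, then $\sum_i u_i=0$, and $u_i$ is a convex combination of those $a_m$ for which $r_{(m)}=r_i$.
\item[(ii)] If $b$ minimizes $F_B$, then $\sum_i u_ix_i\in\partial\Omega(b)$ for some $u\in\partial D_a(r(b))$.
\item[(iii)] For $\lambda>0$, the minimizer $b_\lambda$ of $F_B(b)+\lambda\|b\|^2$ is unique and continuous in $B$. It tends to $\hat b_B$ as $\lambda\downarrow0$. In particular, $U_j$ is Borel.
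\item[(iv)] Fix the $x_i$. For almost every vector of responses, no slope makes more than $p+1$ residuals equal to one another.
\end{enumerate}
\end{lem}

\begin{proof}
The formula in (i) is the rearrangement inequality. Near $r$, the maximum may be restricted to the permutations that rank $r$, with ties broken in any way. Hence $\partial D_a(r)$ is the convex hull of the corresponding vectors $(a_{\pi(i)})_i$. Part (ii) follows from the sum and chain rules for subgradients of finite convex functions (Rockafellar 1970, Theorems~23.8 and~23.9).

In (iii), the objective is strictly convex, jointly continuous in $(B,b)$, and at least $\lambda\|b\|^2+\inf\Omega$. This gives uniqueness and continuity. Comparison with $\hat b_B$ gives $\|b_\lambda\|\leq\|\hat b_B\|$ and $F_B(b_\lambda)\leq F_B(\hat b_B)+\lambda\|\hat b_B\|^2$, so every limit point of $b_\lambda$ is $\hat b_B$.

For (iv), let $I$ be a set of $p+2$ indices. If the residuals in $I$ are equal, then $(y_i)_{i\in I}$ lies in $\{(c+b^\top x_i)_{i\in I}:c\in\R,\ b\in\R^p\}$, a proper subspace of $\R^{p+2}$.
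\end{proof}

\subsection{Answer to the question regarding existence}

\noindent\textbf{Answer to Question (I): Yes. It suffices that the rank $j$ be clear.}

\medskip

The reason is a counting inequality that holds for every data set.

\begin{thm}
\label{thm:count}
Let $0\leq l<j\leq n+1$ be clear ranks. Then every bag $S$ of size $n+1$ satisfies
\begin{equation}
\label{eq:count}
\#\{i:\ U_l(S_{-i},x_i)<y_i<U_j(S_{-i},x_i)\}\leq j-l.
\end{equation}
Consequently, if $Z_1,\ldots,Z_{n+1}$ are exchangeable and the bounds are evaluated at $(Z^n,X_{n+1})$, then
\begin{equation}
\label{eq:coverage}
\prob\{U_l<Y_{n+1}<U_j\}\leq\frac{j-l}{n+1}\leq\prob\{U_l\leq Y_{n+1}\leq U_j\}.
\end{equation}
Both are equalities if the observations are independent and the conditional distribution of $Y$ given $X$ is continuous.
\end{thm}

\begin{proof}
\emph{Step 1: reduction to generic data.} Strict inequalities survive small perturbations. By Lemma~\ref{lem:basic}(iii), a violation of (\ref{eq:count}) would therefore persist after adding $\lambda\|b\|^2$ to $\Omega$, for some small $\lambda>0$. It would then persist on an open set of response vectors. So we may assume that $\Omega$ is strictly convex and coercive, and it suffices to prove (\ref{eq:count}) for almost every $(y_1,\ldots,y_{n+1})$, with the $x_i$ fixed.

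Let $j\in\{1,\ldots,n\}$ be any clear rank, and put
\[
d_i=y_i-U_j(S_{-i},x_i).
\]
The second term does not depend on $y_i$. By Fubini's theorem we may thus assume that $d_i\neq0$ for all $i$. By Lemma~\ref{lem:basic}(iv), we may also assume that no slope ties more than $p+1$ residuals of $S$. We will show that exactly $j$ of the $d_i$ are negative. The corresponding statement for the ranks $0$ and $n+1$ is trivial. Since $U_l\leq U_j$, subtracting the counts for $l$ and $j$ then gives (\ref{eq:count}).

\emph{Step 2: comparison with a fit to all $n+1$ points.} Insert one more zero into the weights:
\[
\tilde a=(a_1,\ldots,a_j,0,a_{j+1},\ldots,a_n).
\]
This vector is nondecreasing because $a_j=0$. By (\ref{eq:clear}),
\begin{equation}
\label{eq:window}
\tilde a_m=0\quad\text{whenever } j-p+1\leq m\leq j+p.
\end{equation}
Let $b$ minimize $D_{\tilde a}(r(b))+\Omega(b)$ for the bag $S$, and let $r=r(b)\in\R^{n+1}$. Take $u\in\partial D_{\tilde a}(r)$ as in Lemma~\ref{lem:basic}(ii). Fix $i$, and let $b'=\hat b_{S_{-i}}$. We claim that
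\begin{equation}
\label{eq:key}
u_id_i\ \geq\ F_{S_{-i}}(b)-F_{S_{-i}}(b')\ \geq\ 0.
\end{equation}

Let $r'$ be the residual vector of $S$ at the slope $b'$, after $y_i$ has been replaced by $y_i-d_i$. Then $r'_i$ equals the $j$-th smallest of the other $n$ entries. We may give it rank $j+1$, which has weight zero, and so
\[
F_{S_{-i}}(b')=D_{\tilde a}(r')+\Omega(b').
\]
The subgradient inequalities for $D_{\tilde a}$ and $\Omega$ read
\begin{align*}
D_{\tilde a}(r')&\geq D_{\tilde a}(r)-u_id_i-\sum_{s=1}^{n+1}u_sx_s^\top(b'-b),\\
\Omega(b')&\geq\Omega(b)+\sum_{s=1}^{n+1}u_sx_s^\top(b'-b).
\end{align*}
Moreover, $D_{\tilde a}(r)+\Omega(b)\geq F_{S_{-i}}(b)$, because the maximum in Lemma~\ref{lem:basic}(i) includes every permutation that gives the inserted zero to $r_i$. Combining these relations proves the first inequality in (\ref{eq:key}). The second holds because $b'$ minimizes $F_{S_{-i}}$.

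Since $d_i\neq0$ and that minimizer is unique, (\ref{eq:key}) has two consequences:
\begin{enumerate}
\item[(a)] if $u_i\neq0$, then $d_i$ has the sign of $u_i$;
\item[(b)] if $u_i=0$, then $b'=b$, so $d_i$ is $r_i$ minus the $j$-th smallest of the other entries of $r$.
\end{enumerate}

\emph{Step 3: the ranks $j$ and $j+1$ are not tied.} Suppose that $r_i=r_{(j)}=r_{(j+1)}$ for some $i$. At most $p+1$ residuals share this value, so their ranks lie between $j-p+1$ and $j+p$. By (\ref{eq:window}) and Lemma~\ref{lem:basic}(i), $u_i=0$. Now (b) gives $d_i=0$, which we have excluded. Hence $r_{(j)}<r_{(j+1)}$.

\emph{Step 4: counting.} Consider one of the $j$ indices with $r_i\leq r_{(j)}$. By Step~3, every rank tied with it is at most $j$, so $u_i\leq0$. If $u_i<0$, then $d_i<0$ by (a). If $u_i=0$, then $d_i=r_i-r_{(j+1)}<0$ by (b). For each remaining index, $u_i\geq0$ in the same way. Then either (a) gives $d_i>0$, or (b) gives $d_i=r_i-r_{(j)}>0$. This proves (\ref{eq:count}).

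Under exchangeability, the expectation of the left side of (\ref{eq:count}) is $n+1$ times the first probability in (\ref{eq:coverage}). This gives the first inequality there. Applying it to the pairs $(0,l)$ and $(j,n+1)$, when they are nontrivial, and taking complements gives the second. Under the last hypothesis of the theorem, $Y_{n+1}$ equals $U_l$ or $U_j$ with probability zero.
\end{proof}

\noindent\textbf{Remark.} Nothing is assumed about the predictors. They may be discrete or collinear, or they may be $p$ fixed nonlinear features of the original variables.

\subsection{Answers to the questions regarding sharpness}

For a bound $U$ and a bag $S$ of size $n+1$, say that $z_i$ is \emph{covered} if $y_i\leq U(S_{-i},x_i)$. Let $N(S)$ be the number of covered points. The next lemma is the usual completeness argument for symmetric statistics (Halmos 1946).

\begin{lem}
\label{lem:complete}
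If $U$ is distribution-free with coverage $\gamma$, then $N(S)=(n+1)\gamma$ for almost every $S$.
\end{lem}

\begin{proof}
The bounded symmetric function $h=N-(n+1)\gamma$ has mean zero under independent sampling from any density. Take bounded open boxes $A_1,\ldots,A_{n+1}\subset\R^{p+1}$ and a density proportional to $\sum_i t_i1_{A_i}$, with all $t_i>0$. After the normalizing constant is cleared, the mean of $h$ is a polynomial in $t$ that vanishes identically. Its coefficient of $t_1\cdots t_{n+1}$ is $(n+1)!\int_{A_1\times\cdots\times A_{n+1}}h$. So $h$ integrates to zero over every box.
\end{proof}

Say that a bag has \emph{full rank} if the affine hull of its predictors is $\R^p$. Repeated points are allowed. We say that a bound $U$ \emph{recovers hyperplanes} if
\[
U(B',x')\to f(x)\quad\text{as }(B',x')\to(B,x),
\]
whenever $x\in\R^p$ and $B$ is a bag of full rank lying on the graph of an affine function $f$. This is our formal meaning of learning the slope: nearly noiseless linear data must give nearly the right hyperplane.

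\begin{lem}
\label{lem:stable}
Suppose $\Omega=0$, $a\neq0$, and $B$ has full rank. As $B'\to B$, the slopes $\hat b_{B'}$ stay bounded, and each of their limit points minimizes $F_B$. In particular, $U_1,\ldots,U_n$ recover hyperplanes.
\end{lem}

\begin{proof}
Since $a\neq0$, every coefficient $a_{m+1}+\cdots+a_n$ in (\ref{eq:disp}) is positive. So $D_a(r)$ is at least a positive multiple of $r_{(n)}-r_{(1)}$. Since $B$ has full rank, $\max_i b^\top x_i-\min_i b^\top x_i$ is a norm in $b$. Hence there are $c,C>0$ such that $F_{B'}(b)\geq c\|b\|-C$ for all $b$ and all $B'$ near $B$. Boundedness follows from $F_{B'}(\hat b_{B'})\leq F_{B'}(0)$, and the statement on limit points follows from continuity. If $B$ lies on the graph of $f$, then $F_B$ vanishes at the slope of $f$ and nowhere else. Thus $\hat b_{B'}$ tends to that slope, and every residual tends to the intercept of $f$.
\end{proof}

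\bigskip

\noindent\textbf{Answer to Question (II): Yes. Without a penalty, condition (\ref{eq:clear}) is also necessary.}

\begin{thm}
\label{thm:iff}
Suppose $n\geq p+1$, $\Omega=0$, $a\neq0$, and $1\leq j\leq n$. Then $U_j$ is distribution-free, with any coverage whatever, if and only if $j$ is clear. In that case its coverage is $j/(n+1)$.
\end{thm}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:count}. For necessity, suppose $U_j$ is distribution-free with coverage $\gamma$. We construct data in which $p$ points change from covered to uncovered, and show that the other points can compensate only if $j$ is clear.

Let $q=n+1-p\geq2$. Let $e_1,\ldots,e_p$ be the standard basis of $\R^p$, and let $\mathbf 1$ be its sum. For $\epsilon\in\R$, let $S^\epsilon$ consist of
\[
\text{the outer points }(e_\nu,0),\ \nu=1,\ldots,p,\qquad
\text{the inner points }(i\epsilon\mathbf 1,\,i),\ i=1,\ldots,q.
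\]

\emph{The outer points.} Let $\epsilon\neq0$. Deleting the $\nu$-th outer point leaves a bag of full rank on the graph of $x\mapsto e_\nu^\top x/\epsilon$, and this function equals $1/\epsilon$ at $e_\nu$. By Lemma~\ref{lem:stable}, in every bag close enough to $S^\epsilon$, all outer points are covered if $\epsilon>0$, and none is covered if $\epsilon<0$. By Lemma~\ref{lem:complete}, we can choose such a bag $T^\epsilon$ within distance $|\epsilon|$ of $S^\epsilon$ and with $N(T^\epsilon)=(n+1)\gamma$.

\emph{The inner points.} Let $B_i$ be $S^0$ without its $i$-th inner point. This bag has full rank. Its residuals at a slope $b$ are the \emph{fixed} numbers $\{1,\ldots,q\}\setminus\{i\}$ and the \emph{free} numbers $-b_1,\ldots,-b_p$.

We have $T^\epsilon\to S^0$ as $\epsilon\to0$. By Lemma~\ref{lem:stable}, we can choose a sequence $\epsilon\downarrow0$ with two properties. First, the set $I^+\subseteq\{1,\ldots,q\}$ of covered inner points of $T^\epsilon$ is constant along it. Second, for each $i$, the slope fitted without the $i$-th inner point converges to a minimizer of $F_{B_i}$. Let $c_i^+$ be the $j$-th smallest residual of $B_i$ at this minimizer. Define $I^-$ and $c_i^-$ likewise along a sequence $\epsilon\uparrow0$. Since $N(T^\epsilon)$ is constant,
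\begin{equation}
\label{eq:jump}
|I^-|=|I^+|+p.
\end{equation}
The bound at the $i$-th inner point tends to $c_i^\pm$, and its response tends to $i$. Exactly $i-1$ fixed residuals of $B_i$ are smaller than $i$, and none equals $i$. Therefore:
\begin{enumerate}
\item[(a)] If $i\in I^-$, then $c_i^-\geq i$, so at most $j-1$ residuals are smaller than $i$. Hence $i\leq j$. If $i=j$, then all the free residuals are at least $i$.
\item[(b)] If $i\notin I^+$, then $c_i^+\leq i$, so at least $j$ residuals are at most $i$. Hence $i\geq j-p+1$. If $i=j-p+1$, then all the free residuals are at most $i$.
\end{enumerate}
Thus $I^-\setminus I^+\subseteq\{j-p+1,\ldots,j\}$, and (\ref{eq:jump}) forces equality. In particular $p\leq j\leq q$, and both extreme cases in (a) and (b) occur.

\emph{The weights.} Take the minimizer in (a) with $i=j$, and lower all the free residuals by a small $t>0$. For all small $t$ they occupy the same $p$ ranks, each of which is at least $j$. The dispersion therefore changes by at most $-t(a_j+\cdots+a_{j+p-1})$. It cannot decrease, so this sum of weights is nonpositive.

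Next take the minimizer in (b) with $i=j-p+1$, and raise all the free residuals by a small $t>0$. They occupy $p$ ranks, each of which is at most $j$. The dispersion changes by at most $t(a_{j-p+1}+\cdots+a_j)$, so this sum is nonnegative. As the weights are nondecreasing,
\[
pa_j\leq a_j+\cdots+a_{j+p-1}\leq0\leq a_{j-p+1}+\cdots+a_j\leq pa_j.
\]
Equality holds throughout, which gives (\ref{eq:clear}).
\end{proof}

\bigskip

\noindent\textbf{Answer to Question (III): Yes, but only with one predictor and at special levels.}

\medskip

For $0<\tau<1$, let $\rho_\tau(t)=t(\tau-1\{t\leq0\})$. The $\tau$-th regression quantile is an affine function $c+b^\top x$ that minimizes $\sum_i\rho_\tau(y_i-c-b^\top x_i)$ (Koenker and Bassett 1978). If there are several, we take the slope of least norm and then the smallest intercept.

\begin{cor}
\label{cor:qr}
Let $n\geq p+1$. The $\tau$-th regression quantile is distribution-free if and only if $p=1$ and $(n-1)\tau$ is an integer. Its coverage is then
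\[
\frac{(n-1)\tau+1}{n+1}=\tau-\frac{2\tau-1}{n+1}.
\]
\end{cor}

\begin{proof}
For a given slope, the smallest optimal intercept is $r_{(j)}$, where $j=\lceil n\tau\rceil$. Substituting it turns the objective into $D_a(r)$, with
\[
a_m=\tau-1\ \ (m<j),\qquad a_j=j-1-(n-1)\tau\in[\tau-1,\tau),\qquad a_m=\tau\ \ (m>j).
\]
So the regression quantile is $U_j$. Only $a_j$ can vanish, and hence $j$ is clear if and only if $p=1$ and $(n-1)\tau=j-1$. The last equation holds whenever $(n-1)\tau$ is an integer, because then $\lceil n\tau\rceil=(n-1)\tau+1$. Now apply Theorem~\ref{thm:iff}.
\end{proof}

\noindent\textbf{Remark.} In particular, the least absolute deviations line fitted to an odd number $n\geq3$ of points lies above the next point with probability exactly $1/2$, for every density in the plane. Neither a linear model nor symmetric errors are needed. The bias in Corollary~\ref{cor:qr} matches the approximation $-(\tau-1/2)d/n$ of Bai et al.\ (2021) when $d=2$ counts the fitted coefficients.

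\bigskip

\noindent\textbf{Answer to Question (IV): No, provided that the method recovers hyperplanes.}

\medskip

For $p+1\leq j\leq n-p$, put $\tau_j=(j-p)/(n+1-2p)\in(0,1)$ and
\begin{equation}
\label{eq:weights}
a_m=\begin{cases}
\tau_j-1, & m\leq j-p,\\
0, & |m-j|<p,\\
\tau_j, & m\geq j+p.
\end{cases}
\end{equation}
These numbers are nondecreasing and sum to zero, and $j$ is clear for them.

\begin{thm}
\label{thm:range}
Let $n\geq p+1$. A bound that recovers hyperplanes and is distribution-free with coverage $\gamma$ exists if and only if
\[
\gamma=\frac{j}{n+1}\quad\text{for an integer $j$ with}\quad p+1\leq j\leq n-p.
\]
\end{thm}

\begin{proof}
For such $j$, take $\Omega=0$ and the weights (\ref{eq:weights}). The bound $U_j$ has both properties, by Theorem~\ref{thm:count} and Lemma~\ref{lem:stable}.

Conversely, let $U$ have both properties. By Lemma~\ref{lem:complete}, $j=(n+1)\gamma$ is an integer and $N=j$ almost everywhere. Choose affinely independent $v_0,\ldots,v_p\in\R^p$ with sum zero. For $\sigma=\pm1$, let $S^\sigma$ consist of the points $(v_\nu,\sigma)$ and $n-p$ copies of $(0,0)$. Deleting $(v_\nu,\sigma)$ leaves a bag of full rank on the graph of a linear function, and this function equals $-p\sigma$ at $v_\nu$. Hence, throughout a neighborhood of $S^{+1}$, none of these $p+1$ points is covered, and so $j\leq n-p$. Throughout a neighborhood of $S^{-1}$, all of them are covered, and so $j\geq p+1$.
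\end{proof}

\noindent\textbf{Remark.} The converse does not assume that $U$ is linear in $x$ or that it comes from an optimization problem. Formally setting $p=0$ gives the range $1\leq j\leq n$ of Theorem~\ref{thm:wilks}. Thus each fitted slope coefficient costs exactly one rank at each end.

\section{Proposed strategy}

For an upper bound at confidence level $1-\alpha$, let $k=\lfloor(n+1)\alpha\rfloor$ and $j=n+1-k$, and suppose that both exceed $p$. We propose the weights (\ref{eq:weights}) with $\Omega=0$. The procedure then has two steps.
\begin{enumerate}
\item Choose the slope that minimizes the mean of the $k-p$ largest residuals minus the mean of the $j-p$ smallest residuals.
\item Take the $j$-th smallest residual as the intercept.
\end{enumerate}
By the usual variational formula for a tail mean (Rockafellar and Uryasev 2000), the first step is the linear program
\[
\min_{b,\,c,\,c'}\ \ c-c'+\frac1{k-p}\sum_{i=1}^n(y_i-b^\top x_i-c)_++\frac1{j-p}\sum_{i=1}^n(c'-y_i+b^\top x_i)_+ .
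\]
It is solved once and serves every test point. For $p=1$, it is the regression quantile of Corollary~\ref{cor:qr}. A lower bound is obtained by exchanging $j$ and $k$.

The next theorem applies to any weights and penalty. It shows that the fitted bounds are the endpoints of a full conformal region. The choices $l=0$, $j=n+1$, and $1\leq l<j\leq n$ give the three shapes sought by Hong and Nasreddine (2025).

\begin{thm}
\label{thm:conformal}
Let $0\leq l<j\leq n+1$ be clear ranks with $n+1-(j-l)=\lfloor(n+1)\alpha\rfloor\geq1$, and let
\[
M(B,(x,y))=\max\{U_l(B,x)-y,\ y-U_j(B,x)\}.
\]
Then, for all data and with the bounds evaluated at $(z^n,x_{n+1})$,
\[
(U_l,U_j)\subseteq C_\alpha(x_{n+1},z^n)\subseteq[U_l,U_j].
\]
\end{thm}

\begin{proof}
Put $k=\lfloor(n+1)\alpha\rfloor$. By Theorem~\ref{thm:count}, at most $j-l$ of the $\mu_i$ are negative, and at most $l+(n+1-j)=k$ are positive. If $y\notin[U_l,U_j]$, then $\mu_{n+1}>0$. So at most $k$ of the $\mu_i$ are at least $\mu_{n+1}$, and (\ref{eq:region}) excludes $y$. If $y\in(U_l,U_j)$, then $\mu_{n+1}<0$. So at most $j-l-1$ of the $\mu_i$ are smaller than $\mu_{n+1}$. At least $k+1$ are not, and (\ref{eq:region}) includes $y$.
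\end{proof}

\noindent\textbf{Remark.} The two ends of the bounded interval in Theorem~\ref{thm:conformal} share a slope. Its weights vanish between $l$ and $j$, so this case is close to the scenario results of Section~1.2. Under heteroscedasticity it is natural to fit the two ends separately, each with its own weights (\ref{eq:weights}). Theorem~\ref{thm:count} then bounds the two tail probabilities by $l/(n+1)$ and $(n+1-j)/(n+1)$, with equality in the continuous case. The coverage is therefore still at least $(j-l)/(n+1)$.

\medskip

We now show that, relative to quantile regression, exactness costs nothing to first order. Write $W=(1,X^\top)^\top$, and let $\hat\theta$ be the vector formed by the intercept and the slope of the proposed bound $U_j$.

\begin{thm}
\label{thm:eff}
Fix $p$ and $\tau\in(0,1)$, and let $j/n=\tau+o(n^{-1/2})$. Suppose the observations are independent and identically distributed, $\E\|X\|^2<\infty$, and $Y$ has a conditional density $f(y\mid x)$ that is uniformly bounded and continuous in $y$. Suppose also that $\theta_0$ satisfies
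\[
\E\big[(\tau-1\{Y\leq W^\top\theta_0\})W\big]=0
\]
and that $H=\E[f(W^\top\theta_0\mid X)WW^\top]$ is positive definite. Then
\[
\sqrt n(\hat\theta-\theta_0)=H^{-1}\Delta_n+o_{\prob}(1),\qquad
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n(\tau-1\{Y_i\leq W_i^\top\theta_0\})W_i.
\]
Moreover, $\hat\theta$ differs from the coefficient vector of the $\tau$-th regression quantile by $o_{\prob}(n^{-1/2})$.
\end{thm}

\begin{proof}
We first show that $\hat\theta$ nearly solves the quantile regression problem. Put
\[
Q_n(\theta)=\sum_{i=1}^n\rho_\tau(Y_i-W_i^\top\theta),\qquad
v_i=\tau-1\{Y_i\leq W_i^\top\hat\theta\},\qquad
g=\sum_{i=1}^nv_iW_i.
\]
Since $v_i$ is a subgradient of $\rho_\tau$ at $Y_i-W_i^\top\hat\theta$, the vector $\hat\theta$ minimizes $Q_n(\theta)+g^\top\theta$.

By Lemma~\ref{lem:basic}(i) and (ii), some subgradient $u$ of $D_a$ at the fitted residuals satisfies $\sum_iu_iW_i=0$. By Lemma~\ref{lem:basic}(iv), almost surely no more than $p+1$ residuals share a value. Rank the residuals, breaking ties arbitrarily. If the $i$-th has rank at least $j+2p$, then all ranks tied with it are at least $j+p$, so $u_i=\tau_j$ and $v_i=\tau$. If its rank is at most $j-2p$, then likewise $u_i=\tau_j-1$ and $v_i=\tau-1$. Fewer than $4p$ indices remain, and $|v_i-u_i|\leq2$ for them. Hence
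\[
\|g\|=\Big\|\sum_{i=1}^n(v_i-u_i)W_i\Big\|\leq|\tau-\tau_j|\sum_{i=1}^n\|W_i\|+8p\max_{i\leq n}\|W_i\|=o_{\prob}(\sqrt n),
\]
because $\tau_j=\tau+o(n^{-1/2})$ and $\E\|W\|^2<\infty$.

The rest is the standard argument of Knight (1998). Let $\xi_i=Y_i-W_i^\top\theta_0$. For fixed $h\in\R^{p+1}$,
\[
Q_n(\theta_0+h/\sqrt n)-Q_n(\theta_0)=-\Delta_n^\top h+\sum_{i=1}^n\int_0^{W_i^\top h/\sqrt n}\big(1\{\xi_i\leq s\}-1\{\xi_i\leq0\}\big)\,ds.
\]
By dominated convergence, the mean of the last sum tends to $h^\top Hh/2$. Its variance is at most $\E[(W_1^\top h)^21\{|\xi_1|\leq|W_1^\top h|/\sqrt n\}]$, which tends to zero. After adding $g^\top h/\sqrt n$, we see that $\sqrt n(\hat\theta-\theta_0)$ minimizes a convex random function that equals
\[
\tfrac12h^\top Hh-\Delta_n^\top h+o_{\prob}(1)\quad\text{for each }h.
\]
Here $\Delta_n$ is bounded in probability and $H$ is positive definite. The Basic Corollary of Hjort and Pollard (1993) states that the minimizer of such a function is $H^{-1}\Delta_n+o_{\prob}(1)$. The same argument with $g=0$ applies to the regression quantile.
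\end{proof}

If the conditional $\tau$-quantile of $Y$ is affine in $X$, then its coefficients solve the equation for $\theta_0$. The proposed bound then converges to that quantile, whether or not the errors are homoscedastic. Its finite-sample coverage requires no such model.

\section{Illustration}

The following examples are direct calculations and involve no simulation.

\subsection*{Example~A}

Let $p=1$, $n=3$ and $j=2$, and consider the bag
\[
S=\{(0,0),\ (1,s),\ (2,t),\ (3,0)\}.
\]
For three points with distinct predictors, the proposed bound is the line through the leftmost and rightmost ones. Table~\ref{table:1} compares it with the bound that combines the least squares slope with the median residual.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{l|cccc}
\hline
Deleted point & $(0,0)$ & $(1,s)$ & $(2,t)$ & $(3,0)$\\
\hline
Proposed slope & $-3s/2$ & $s$ & $t$ & $-3t/2$\\
Least squares slope & $-3s/2$ & $s-t/14$ & $t-s/14$ & $-3t/2$\\
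\hline
\end{tabular}
\end{center}
\caption{The leave-one-out errors $y_i-U(S_{-i},x_i)$ in Example~A.}
\label{table:1}
\end{table}

Whenever $st\neq0$, the proposed bound covers exactly two points. The least squares bound covers two points when $(s,t)=(1,1)$, and three when $(s,t)=(1,28)$. Both counts persist under small perturbations of $S$. By Lemma~\ref{lem:complete}, the least squares bound is not distribution-free.

\subsection*{Example~B}

The first simulation of Hong and Nasreddine (2025) has $n=100$, $p=2$, and $Y=X_1+X_2+\varepsilon$, where the predictors are normal and $\varepsilon$ is an independent centered normal variable with variance $0.4$. For a $90\%$ upper bound we take $j=91$. The slope minimizes the mean of the $8$ largest residuals minus the mean of the $89$ smallest. The coverage is exactly $91/101$, under this model and under every other density.

For a bounded interval, we fit the ranks $5$ and $96$ separately. Each tail probability is exactly $5/101$. By Theorem~\ref{thm:eff}, the length of the equal-tailed $90\%$ interval tends in probability to $2(1.645)\sqrt{0.4}\approx2.08$ as $n$ grows. This is the length that would be used if the model were known. For orientation, those authors report a mean length of $6.16$ for their bounded full conformal interval at $n=100$.

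\subsection*{Example~C}

Gibbs et al.\ (2025b, Figure~1) find that quantile regression with $n=300$ and $\tau=0.9$ visibly undercovers with as few as $15$ predictors. The proposed bound with $j=271$ has coverage exactly $271/301\approx0.9003$ for every $p\leq29$. For $30\leq p<300$, Theorem~\ref{thm:range} shows that a distribution-free bound that recovers hyperplanes has coverage at most $270/301<0.9$. This threshold agrees with their experiments, in which adjusting the level of an unpenalized fit restores $90\%$ coverage only up to $p/n=0.1$.

\section{Concluding remarks}

The slope in the bound of Hong and Nasreddine (2025) need not be chosen in advance. It can be fitted to the observations that also supply the intercept, provided that the fit gives zero weight to the $2p-1$ ranks nearest the rank of the intercept. The coverage formula for order statistics then holds unchanged, and the region keeps its shape and its one-fit computation. For unpenalized rank regression, none of these zeros can be dropped.

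The results have three limitations. The finite-sample coverage is marginal, averaged over the training data and the test point. The efficiency comparison holds for fixed $p$ and is made with quantile regression, which can be less efficient than least squares in a normal linear model. Finally, nonzero weights require $p<\min\{j,n+1-j\}$. Theorem~\ref{thm:range} shows that this is unavoidable for bounds that recover hyperplanes, but penalized fits need not recover them. We do not know whether a sparse or kernel fit can keep exact coverage with a shorter run of zero weights.

\section*{References}
\begin{description}

\item{} Bai, Y., Mei, S., Wang, H.~and Xiong, C.~(2021). Understanding the under-coverage bias in uncertainty estimation. \emph{Advances in Neural Information Processing Systems}~34.

\item{} Car\`e, A., Garatti, S.~and Campi, M.C.~(2015). Scenario min-max optimization and the risk of empirical costs. \emph{SIAM Journal on Optimization}~25(4), 2061--2080.

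\item{} Car\`e, A., Garatti, S.~and Campi, M.C.~(2017). A coverage theory for least squares. \emph{Journal of the Royal Statistical Society, Series~B}~79(5), 1367--1389.

\item{} Garatti, S.~and Campi, M.C.~(2009). $L_\infty$ layers and the probability of false prediction. \emph{Proceedings of the 15th IFAC Symposium on System Identification}.

\item{} Gibbs, I., Cherian, J.J.~and Cand\`es, E.J.~(2025a). Conformal prediction with conditional guarantees. \emph{Journal of the Royal Statistical Society, Series~B}~87(4), 1100--1126.

\item{} Gibbs, I., Cherian, J.J.~and Cand\`es, E.J.~(2025b). Correcting the coverage bias of quantile regression. \url{https://arxiv.org/abs/2511.00820}.

\item{} Halmos, P.R.~(1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}~17, 34--43.

\item{} Hjort, N.L.~and Pollard, D.~(1993). Asymptotics for minimisers of convex processes. \url{https://arxiv.org/abs/1107.3806}.

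\item{} Hong, L.~(2026). A new strategy for model-free valid prediction of future insurance severity in supervised learning. \url{https://arxiv.org/abs/2601.21153}.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. \url{https://arxiv.org/abs/2510.10324}.

\item{} Jaeckel, L.A.~(1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Annals of Mathematical Statistics}~43, 1449--1458.

\item{} Knight, K.~(1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics}~26, 755--770.

\item{} Koenker, R.~and Bassett, G.~(1978). Regression quantiles. \emph{Econometrica}~46(1), 33--50.

\item{} Lei, J.~(2019). Fast exact conformalization of the lasso using piecewise linear homotopy. \emph{Biometrika}~106(4), 749--764.

\item{} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J.~and Wasserman, L.~(2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}~113(523), 1094--1111.

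\item{} L\"utzow, L., Garatti, S., Campi, M.C., Lindemann, L.~and Althoff, M.~(2026). Multi-variable conformal prediction: optimizing prediction sets using multiple calibration variables. \url{https://arxiv.org/abs/2605.12341}.

\item{} Papadopoulos, H., Proedrou, K., Vovk, V.~and Gammerman, A.~(2002). Inductive confidence machines for regression. \emph{Machine Learning: ECML 2002}, 345--356.

\item{} Ramponi, F.A.~and Campi, M.C.~(2018). Expected shortfall: heuristics and certificates. \emph{European Journal of Operational Research}~267(3), 1003--1013.

\item{} Rockafellar, R.T.~(1970). \emph{Convex Analysis}. Princeton University Press.

\item{} Rockafellar, R.T.~and Uryasev, S.~(2000). Optimization of conditional value-at-risk. \emph{Journal of Risk}~2(3), 21--41.

\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. Springer.

\item{} Vovk, V., Shen, J., Manokhin, V.~and Xie, M.~(2019). Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}~108, 445--474.

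\item{} Wilks, S.S.~(1941). Determination of sample sizes for setting tolerance limits. \emph{Annals of Mathematical Statistics}~12, 91--96.

\end{description}

\end{document}
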